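# Small witnessing subsystems for planar Markov chains and for MDPs with low tree width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A witnessing subsystem certifies a lower bound on a reachability probability using only some of the states of a system. Finding a minimal one is NP-hard even for Markov chains that are almost paths. This paper studies algorithms that match the size of a minimal witness for a threshold $\mu$, but may certify a slightly smaller threshold.

For Markov chains with a planar underlying graph, a randomised algorithm lowers the threshold by at most $\delta p$, where $p$ is the reachability probability of the whole chain. It runs in quasi-polynomial time for every fixed $\delta>0$, although the tree width is unbounded. Its separators are random runs of the chain.

For Markov decision processes of tree width $w$ and input length $L$, a deterministic algorithm lowers the threshold by at most $\varepsilon\mu$ in time $(L/\varepsilon)^{O(w)}$. This holds for maximal probabilities, and for minimal probabilities if the number of actions per state is bounded. The exponent is optimal up to a constant factor under the Exponential Time Hypothesis.

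Without structural assumptions, a witness for minimal probability $\lambda<\mu$ that is at most $(1-\lambda)/(\mu-\lambda)$ times as large as a minimal witness for $\mu$ can be found in polynomial time. For fixed $0<\lambda<\mu<1$ this factor is optimal unless P = NP.

## 1 Introduction

When a model checker reports that a system fails too often, its user wants to know which part of the system is responsible. A *witnessing subsystem* is one kind of answer: a set of states within which the goal is already reached with the claimed probability [1, 10, 23]. It is useful only if it is small.

Minimising the number of states is NP-hard for Markov decision processes (MDPs) [7] and for acyclic Markov chains [10]. The available methods are exact ones with exponential worst-case running time, and heuristics [10, 23]. For tree-shaped Markov chains the problem is in P [10].

Jantsch, Piribauer and Baier [13] asked whether this tractability extends to systems that resemble trees. They proved NP-hardness for Markov chains of directed path-partition width 6, and gave an exponential algorithm that works along a directed tree partition. They left open how to use standard tree decompositions and how to exploit structure for approximation. Tree width is known to help with computing the *value* of a given system [3, 8], but a witness has to be chosen among exponentially many systems.

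The reduction in [13] depends on exponentially small relative differences between probabilities. We therefore allow a margin: the output is compared with a minimal witness for $\mu$, and has to certify a slightly smaller threshold. Equivalently, we compute a witness for a given threshold that is as small as any witness exceeding this threshold by the margin.

The natural approach is to round the vector of values on each separator, as in other approximation schemes on tree decompositions [6, 16]. It meets two obstacles. A run can cross a separator exponentially often, which amplifies rounding errors. Moreover, grid-like systems with $n$ states need separators of about $\sqrt n$ states, and then even the rounded vectors are too numerous.

**Contributions.**

- The main result is a quasi-polynomial approximation scheme for **planar Markov chains** (Section 3). With probability at least $1/2$ it matches the optimal size, and it always loses at most $\delta p$ in the threshold, where $p$ is the reachability probability of the whole chain. Cycles, exponentially small probabilities, and any number of initial and goal states are allowed. The key observation is that the values which matter along a *random run* have a polylogarithmic description, however long the run is. In a planar graph, a few runs form a separator.
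- For **MDPs of tree width $w$** we match the optimal size and lose at most $\varepsilon\mu$ in the threshold (Section 4). The time is $(L/\varepsilon)^{O(w)}$ for maximal probabilities, and $(L/\varepsilon)^{O(aw)}$ for minimal probabilities with at most $a$ actions per state. Here we round the *differences* between values.
- We prove matching **limits** for MDPs (Section 5). Under the Exponential Time Hypothesis (ETH) the exponent cannot be $o(w)$. For minimal probabilities in arbitrary MDPs, we determine the best size factor achievable in polynomial time for each fixed pair of thresholds, assuming P ≠ NP.

To our knowledge, no approximation scheme has been published for either class of systems.

## 2 Preliminaries

**Probabilistic systems.** We use the model of [13]. An MDP $\mathcal M=(S,\mathrm{Act},P,\iota)$ has a finite state set and a nonempty finite set of actions in each state. The vectors $P(s,\alpha,\cdot)$ and $\iota$ are rational and have total mass at most 1. Missing mass ends the run unsuccessfully. The states in $\mathrm{Goal}\subseteq S$ have no outgoing transitions. A *Markov chain* has one action per state. Minimal and maximal reachability probabilities are attained by memoryless deterministic schedulers [4, Chapter 10]. We write $L$ for the binary length of the whole input, and $x^+=\max(x,0)$.

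**Graphs.** The *underlying graph* is the undirected graph on $S$ that joins two distinct states if some action leads from one to the other with positive probability. A *tree decomposition* assigns a bag of vertices to each node of a tree, so that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Its width is the largest bag size minus one. If the tree width is at most $w$, where $w\ge1$, a decomposition of width $O(w)$ can be found in time $2^{O(w)}L^{O(1)}$ [15].

**Witnessing subsystems.** For $U\subseteq S$ and $*\in\{\min,\max\}$, let $\mathrm{val}^*(U)$ be the minimal or maximal probability of reaching Goal while visiting only states in $U$. The set $U$ is a *witness* for $\mu$ if $\mathrm{val}^*(U)\ge\mu$. The least size of such a witness is $\mathrm{opt}^*(\mu)$. Deleting transitions cannot increase a value, so considering only sets of states loses nothing. For Markov chains we omit the superscript.

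## 3 Witnesses for planar Markov chains

Call a Markov chain *normalised* if $\iota$ has mass 1 and Goal is reached almost surely from every state. Any chain with $p=\Pr(\lozenge\mathrm{Goal})>0$ can be normalised by the usual conditioning. Put $h(s)=\Pr_s(\lozenge\mathrm{Goal})$, delete the states with $h(s)=0$, and use the probabilities $P(s,t)h(t)/h(s)$ and $\iota(s)h(s)/p$. This divides the probability of each successful path, and hence each value $\mathrm{val}(U)$, by $p$. It adds no edges.

The proofs for this section are in Appendix A.

### 3.1 Charges and potentials

In a normalised chain, removing a set $R$ of states leaves the value $1-\Pr(\lozenge R)$. We first express this loss linearly.

Let $H(s,r)=\Pr_s(\lozenge r)$, so that $H(s,s)=1$. For $B\subseteq S$, let $F_B(s,b)$ be the probability that $b$ is the first state of $B$ visited by a run from $s$. The strong Markov property gives

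$$H(s,r)\ \ge\ \sum_{b\in B}F_B(s,b)\,H(b,r).\tag{1}$$

Equality holds if every path from $s$ to $r$, endpoints included, meets $B$.

A *charge* is a vector $q\in[0,1]^S$. Its *potential* is $Hq(s)=\sum_rH(s,r)q(r)$. The following lemma is the classical last-exit decomposition and its converse (see [14]).

**Lemma 1.** *Let $R$ be a set of states of a normalised chain.*

1. *There is a charge $q$ with $Hq(s)=\Pr_s(\lozenge R)$ for all $s$.*
2. *If a charge $q$ satisfies $Hq\ge c$ on $R$, then $c\cdot\Pr(\lozenge R)\le\iota\cdot Hq$.*

So we look for a charge with $\iota\cdot Hq\le1-\mu$ whose potential is close to 1 on many states. The matrix $H$ is fixed and nonnegative, and already accounts for all cycles of the chain.

### 3.2 Random runs as separators

Fix $\eta\in(0,1)$. For nonempty $J\subseteq S$, let $H_J(r)=\min_{b\in J}H(b,r)$.

**Definition 2.** The set $J$ is *flat* for $q$ if for all $b\in J$

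$$\sum_r\big(H(b,r)-H_J(r)\big)\,q(r)\le2\eta .$$

All summands are nonnegative, so the bound also holds when $r$ ranges over any subset of $S$. Thus one number describes the potential that any part of the charge creates on all of $J$.

The *trace* of a run is the list of its distinct states, in the order of their first visits. It is connected in the underlying graph. Runs may be exponentially long, but a trace can be sampled in expected polynomial time: the state after $x_0,\dots,x_i$ has distribution $F_B(x_i,\cdot)$ with $B=S\setminus\{x_0,\dots,x_i\}$.

**Lemma 3.** *Consider a normalised chain with at most $n$ states and a charge $q$ with $Hq\le1$. Let $K_0=\lceil2+128\eta^{-3}(1+\ln(n+1))\rceil$. For every integer $j\ge1$, with probability at least $1-2^{-j}$ the trace of a random run can be partitioned into at most $2jK_0$ intervals that are flat for $q$.*

The proof shows that starting a new interval consumes entropy. Bounding the variation of a martingale through entropy is a known technique [19]. Here we have to control the running minimum of each coordinate.

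To turn traces into separators we use a variant of the path separators of Lipton and Tarjan [18] and Thorup [22]. In this variant the paths need not come from a common tree. Say that $B$ *splits* $X$ if each component of the graph without $B$ contains at most $|X|/2$ vertices of $X$.

**Lemma 4.** *Let $G$ be a connected planar graph with a vertex $o$. For each vertex $v$, let $C_v$ be a connected vertex set containing $o$ and $v$. Every vertex set $X$ is split by $C_a\cup C_b\cup C_c$ for some vertices $a,b,c$.*

The sets $C_v$ will be unions of a few traces. We arrange this by a layering argument in the style of Baker [5], combined with region growing [17].

**Lemma 5.** *Let a normalised chain with at most $n$ states be given, where $n\ge2$, and let $0<\gamma\le1/5$. In time polynomial in $L$ and $1/\gamma$ one can delete states and transitions so that the remaining chain has the following properties.*

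1. *It reaches Goal with probability at least $1-4\gamma$.*
2. *Call two distinct states* linked *if the probability of visiting both and reaching Goal is at least $\gamma/n^3$. Any two states in the same component of the underlying graph are joined by a sequence of at most $\Lambda=O(\gamma^{-1}\log^2n)$ links.*

### 3.3 An algorithm based on flat separators

The input is a planar chain with $n\ge2$ states, a threshold $0<\mu\le p$ and a number $\delta\in(0,1)$. We may assume $\mu>\delta p$, since otherwise the empty set suffices. Put $\gamma=\delta/5$.

Normalise the chain and apply Lemma 5. Let $p'$ be the remaining probability of Goal, and normalise again. From now on we work in the resulting chain, with the parameters

$$\mu'=\frac{\mu/p-4\gamma}{p'},\qquad D=\lceil\log_{3/2}n\rceil,\qquad \eta=\frac{\gamma}{6D},\qquad Q=\lceil n/\eta\rceil .$$

Sample $T=\lceil(n^3/\gamma)\ln(4n^2)\rceil$ independent traces. The *pool* consists of all intervals of these traces. Put $K=6\Lambda K_0\lceil\log_2(4T)\rceil$.

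**Lemma 6.** *Fix a charge $q$ with $Hq\le1$ before sampling. With probability at least $1/2$, every set $X$ of at least two states is split by a union of at most $K$ members of the pool that are flat for $q$.*

The algorithm does not know the optimal charge, so it tries all lists of at most $K$ members of the pool.

Suppose $B$ splits $X$. Group the states of $X\setminus B$ by their component in the graph without $B$, and let each state of $X\cap B$ be a group by itself. Every group has size at most $|X|/2$. So the groups can be combined into two sets $X_1,X_2$ of size at most $2|X|/3$ each. We fix one such choice. Every path between $X_1$ and $X_2$ meets $B$.

Let $a_J(r)$ and $a_0(r)$ be $H_J(r)$ and $\sum_s\iota(s)H(s,r)$, rounded down to multiples of $1/Q$. Charges are also restricted to multiples of $1/Q$. Sums of the form $\sum_r a(r)q(r)$ then lie in the set $\mathcal G$ of multiples of $Q^{-2}$ in $[0,n]$.

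The recursive procedure receives a set $X$, a function $E$ on $X$, and a list $\mathcal C$ of equations $\sum_{r\in X}a(r)q(r)=d$. The function $E$ is the potential promised by charges outside $X$. The equations are the promises made on behalf of $X$. The procedure either fails, or returns a charge on $X$ satisfying $\mathcal C$ and a set of marked states.

> **Algorithm 1: Solve$(X,E,\mathcal C)$**
>
> 1. If $X=\{s\}$, take the largest permitted value $q(s)$ that satisfies $\mathcal C$, and fail if there is none. Mark $s$ if $E(s)+q(s)\ge1-5\eta D$. Return.
> 2. Otherwise try all combinations of:
>    - a list of at most $K$ members of the pool whose union $B$ splits $X$, giving $X_1$ and $X_2$;
>    - for each equation in $\mathcal C$, a decomposition $d=d_1+d_2$ with $d_1,d_2\in\mathcal G$;
>    - for each $J$ in the list, values $d_{J,1},d_{J,2}\in\mathcal G$.
> 3. For $i=1,2$, let $\mathcal C_i$ consist of the old equations, restricted to $X_i$ with right-hand sides $d_i$, and the new equations $\sum_{r\in X_i}a_J(r)q(r)=d_{J,i}$.
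> 4. Let $J(b)$ be the first member of the list containing $b$. For $i=1,2$, call Solve$(X_i,E_i,\mathcal C_i)$ with
> $$E_i(s)=E(s)+\sum_{b\in B}F_B(s,b)\,d_{J(b),\,3-i}.$$
> 5. Among the combinations for which both calls succeed, return the union of the two results for one with the most marked states. Fail if there is none.

We run Solve on $S$ with $E=0$ and the single equation $\sum_ra_0(r)q(r)=d$, once for each $d\in\mathcal G$ with $d\le1-\mu'$. The output $U$ is the complement of the largest marked set, or $S$ if all calls fail. Lemma 1 shows that the marked states can be removed, and Lemma 6 shows that enough states are marked. This gives:

**Theorem 7.** *Let $\mathcal M$ be a Markov chain with $n\ge2$ states and a planar underlying graph. Let $p=\Pr(\lozenge\mathrm{Goal})$, $0<\mu\le p$ and $0<\delta<1$. In expected time $2^{O(\delta^{-4}\log^{10}(n/\delta))}L^{O(1)}$, the algorithm computes a set $U$ such that*

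- *$\mathrm{val}(U)\ge\mu-\delta p$ always holds, and*
- *$|U|\le\mathrm{opt}(\mu)$ holds with probability at least $1/2$.*

Repeating the algorithm and keeping the smallest output makes the failure probability exponentially small.

## 4 Witnesses for MDPs with low tree width

In an MDP the matrix $H$ depends on the scheduler, so we need a different method. It also gives a relative error, which matters when $\mu$ is much smaller than $p$. The proofs for this section are in Appendix B.

### 4.1 Families of MDPs

We treat both kinds of witnesses as instances of one synthesis problem.

**Definition 8.** A *family* has finitely many variables. Each variable has a finite domain and a nonnegative integer cost for each value. There are absorbing states $g$ and $\bot$, and $n$ further states, including an initial state $s_0$.

Each of these $n$ states has a set of variables, its *scope*. An explicit table assigns to each valuation of the scope a nonempty list of probability distributions on the states. A tree decomposition on the states and variables is part of the input. For each state, some bag contains that state, its scope, and all its possible successors other than $g$ and $\bot$. The *width* of the family is the width of this decomposition.

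A valuation $\chi$ of all variables selects an MDP. We write $\mathrm{val}(\chi)$ for its minimal probability of reaching $g$ from $s_0$. The cost of $\chi$ is the sum of the costs of its values.

**Lemma 9.** *Given an MDP with at most $a$ actions per state and a tree decomposition of width $w\ge1$, one can construct in polynomial time a family and a map $\chi\mapsto U_\chi$ with the following properties.*

1. *The width is $O(w)$ for $*=\max$ and $O(aw)$ for $*=\min$.*
2. *Each $\chi$ has cost $|U_\chi|$ and satisfies $\mathrm{val}(\chi)\le\mathrm{val}^*(U_\chi)$.*
3. *Each $U$ equals $U_\chi$ for some $\chi$ with $\mathrm{val}(\chi)=\mathrm{val}^*(U)$.*

Next we make all runs terminate. Let $L$ now be the input length for the family. Replace every distribution $P$ by $(1-\beta)P+\beta\mathbf 1_\bot$, where $\beta=\varepsilon2^{-2nL}/(2n)$. Write $\mathrm{val}_\beta$ for the values in this *leaking* family.

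**Lemma 10.** *Every $\chi$ satisfies $(1-\varepsilon/2)\,\mathrm{val}(\chi)\le\mathrm{val}_\beta(\chi)\le\mathrm{val}(\chi)$. There is a computable integer $M=L^{O(1)}$ such that, in every member of the leaking family, any two distinct state values differ by at least $2^{-M}$.*

### 4.2 An algorithm based on rounded differences

Add $s_0$, $g$ and $\bot$ to all bags, and root the decomposition. Let $m$ be its number of nodes, and put

$$\xi=\frac{\varepsilon}{2(2mn+1)},\qquad\rho=1+\xi,\qquad\Gamma=\{\rho^{-j}:0\le j\le\lceil2M/\xi\rceil\},\qquad\mu_1=(1-\varepsilon/2)\mu .$$

A *profile* of a bag is a function $y$ on its states such that $0=y(\bot)\le y\le y(g)$, $y(g)>0$, and consecutive distinct values of $y$ differ by elements of $\Gamma$. A profile is determined by an ordering and by the successive differences. So there are $(L/\varepsilon)^{O(w)}$ profiles per bag.

Two functions $y,y'$ are *$\kappa$-similar* on a set if, for all $u,v$ in that set, the differences $y(v)-y(u)$ and $y'(v)-y'(u)$ are both zero or have a quotient in $[1/\kappa,\kappa]$.

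Assign each non-absorbing state to one node whose bag contains it, its scope and its successors. A *labelling* gives each node $t$ a valuation of the variables in its bag and a profile $y_t$. It is *valid* if the following hold.

1. Adjacent nodes agree on their common variables, and their profiles are $\rho$-similar on their common states.
2. If $s$ is assigned to $t$, then each leaking distribution $P$ selected for $s$ satisfies
$$\sum_uP(u)\big(y_t(s)-y_t(u)\big)^+\ \le\ \rho\sum_uP(u)\big(y_t(u)-y_t(s)\big)^+ .$$
3. The profile $y$ of the root satisfies $\rho\,y(s_0)\ge\mu_1\,y(g)$.

A valid labelling determines a valuation $\chi$ of all variables.

**Lemma 11.** *If $\mathrm{val}(\chi)\ge\mu$, then some valid labelling determines $\chi$. If a valid labelling determines $\chi$, then $\mathrm{val}(\chi)\ge(1-\varepsilon)\mu$.*

For the second statement, the profiles are glued into one function by interpolation. This function is an exact certificate for a system whose transition probabilities differ from the given ones by small *relative* errors. Such errors are known to have little effect, even if runs are very long [9, 21].

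Each validity condition concerns one node or two adjacent nodes. Charge the cost of each variable to the highest node containing it. Bottom-up dynamic programming then finds a cheapest valid labelling, in time polynomial in the number of labels and in $L/\varepsilon$. Together with Lemmas 9 and 11 this proves:

**Theorem 12.** *Let $\mathcal M$ be an MDP of tree width at most $w$, with at most $a$ actions per state. Let $0<\mu\le\mathrm{val}^*(S)$ and $0<\varepsilon<1$. A set $U$ with*

$$\mathrm{val}^*(U)\ge(1-\varepsilon)\mu\qquad\text{and}\qquad|U|\le\mathrm{opt}^*(\mu)$$

*can be computed deterministically in time $(L/\varepsilon)^{O(w)}$ for $*=\max$, and in time $(L/\varepsilon)^{O(aw)}$ for $*=\min$.*

Bounded directed tree-partition width implies bounded tree width [13]. So the theorem applies in particular to the Markov chains for which [13] proves NP-hardness.

## 5 Limits of approximation for MDPs

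The proofs for this section are in Appendix C. We first consider the exponent in Theorem 12. The reduction chooses one vector from each of $k$ groups, and checks their sum along $2k$ parallel tracks.

**Theorem 13.** *Under ETH, no algorithm achieves the guarantee of Theorem 12 for $\varepsilon=1/3$ in time $f(w)L^{o(w)}$, for any function $f$. This holds for $*=\min$ with at most two actions per state, and for $*=\max$ with $\mu=4/5$.*

Next we drop the structural assumptions. A margin still permits a constant factor in the size, by rounding a point of the Farkas polytope of [10]. A hardness theorem of Guruswami and Lee [11] shows that this rounding is optimal.

**Theorem 14.**

1. *Given any MDP and rationals $0<\lambda<\mu\le\mathrm{val}^{\min}(S)$, put $p=\mathrm{val}^{\max}(S)$. One can compute in polynomial time a set $U$ with $\mathrm{val}^{\min}(U)\ge\lambda$ and*
$$|U|\ \le\ \frac{p-\lambda}{\mu-\lambda}\,\mathrm{opt}^{\min}(\mu)\ \le\ \frac{1-\lambda}{\mu-\lambda}\,\mathrm{opt}^{\min}(\mu).$$
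2. *For fixed rationals $0<\lambda<\mu<1$, achieving any constant factor below $(1-\lambda)/(\mu-\lambda)$ is NP-hard. This holds for MDPs whose underlying graph is a star. It also holds for MDPs with at most two actions per state.*

Hence, for $*=\min$, neither the bound on the tree width nor the bound on the number of actions can be dropped from Theorem 12, unless P = NP.

## 6 Conclusion

Once a margin in the threshold is allowed, graph structure does help with computing minimal witnesses. Bounded tree width gives a fully polynomial scheme for MDPs, with a bound on the number of actions in the minimal case. For planar Markov chains, small separators are not needed. Random runs supply large separators on which the relevant values have short descriptions.

The planar scheme is quasi-polynomial, and its error is measured against $p$ rather than $\mu$. We do not know whether either restriction can be removed, or whether the scheme extends to planar MDPs or to all classes that exclude a minor. The algorithms have not been implemented, and we have not tried to optimise their constants.

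## A Proofs for Section 3

**Proof of Lemma 1.** Runs are almost surely finite. For $r\in R$, let $q(r)$ be the probability that, on a run from $r$, the last visited state of $R$ is $r$. Put $q=0$ outside $R$. By the strong Markov property at the first visit to $r$, the same event has probability $H(s,r)q(r)$ on a run from $s$. Summing over $r$ gives the first claim.

For the second claim, (1) with $B=R$ gives

$$Hq(s)\ \ge\ \sum_{b\in R}F_R(s,b)\,Hq(b)\ \ge\ c\Pr\nolimits_s(\lozenge R).$$

Now average over $s$ according to $\iota$. ∎

**Proof of Lemma 3.** Let $x_0,\dots,x_\ell$ be the trace. Put $M_r(i)=q(r)H(x_i,r)$, kept constant after time $\ell$. By (1) with $B=S\setminus\{x_0,\dots,x_i\}$, each $M_r$ is a nonnegative supermartingale. Also $\sum_rM_r(i)\le1$. All stopping times below are at most $n$.

The function $\varphi(x)=x-x\ln x$, with $\varphi(0)=0$, is increasing and concave on $[0,1]$. So each $\varphi(M_r)$ is a supermartingale. The entropy of a distribution on $n+1$ points is at most $\ln(n+1)$, and therefore

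$$0\ \le\ \Phi(i):=\sum_r\varphi(M_r(i))\ \le\ 1+\ln(n+1).$$

*The partition.* We cut the trace into phases, the first of which starts at time 0. For a phase starting at $\sigma$, write

$$m_r=M_r(\sigma),\qquad\underline M_r(i)=\min_{\sigma\le j\le i}M_r(j),\qquad Z(i)=\sum_r\big(M_r(i)+m_r-2\underline M_r(i)\big).$$

Then $Z\ge0$ and $Z(\sigma)=0$. If $Z$ ever exceeds $\eta$, let $\tau$ be the first such time. In that case the phase *breaks*: it ends at $\tau-1$, and the next phase starts at $\tau$. Otherwise it ends at $\tau=\ell$.

Let $e$ be the last index of a phase. For $\sigma\le i\le e$,

$$\sum_r\big(M_r(i)-\underline M_r(e)\big)\ \le\ \sum_r\big(M_r(i)-\underline M_r(i)\big)+\sum_r\big(m_r-\underline M_r(e)\big)\ \le\ Z(i)+Z(e)\ \le\ 2\eta .$$

So every phase is flat.

*One phase.* Condition on the trace up to $\sigma$. Put $\zeta=\eta/4$ and $\Delta_r=\varphi(m_r)-\mathbb E\,\varphi(M_r(\tau))$.

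Suppose $m_r>0$. We have $\varphi''\le-1/m_r$ on $(0,m_r]$. Together with concavity this gives, for all $x\in[0,1]$,

$$\varphi(x)\ \le\ \varphi(m_r)+\varphi'(m_r)(x-m_r)-\tfrac12\zeta^2m_r\cdot\mathbf 1[x\le(1-\zeta)m_r].$$

Let $\tau_r$ be the minimum of $\tau$ and the first time after $\sigma$ at which $M_r\le(1-\zeta)m_r$. Substitute $x=M_r(\tau_r)$ and take expectations. We have $\varphi'(m_r)\ge0$. Optional stopping gives $\mathbb E M_r(\tau_r)\le m_r$ and $\mathbb E\varphi(M_r(\tau))\le\mathbb E\varphi(M_r(\tau_r))$. Hence

$$m_r\Pr\big(\underline M_r(\tau)\le(1-\zeta)m_r\big)\ \le\ 2\Delta_r/\zeta^2,$$

and so

$$\mathbb E\big(m_r-\underline M_r(\tau)\big)\ \le\ \zeta m_r+2\Delta_r/\zeta^2 .$$

The last bound also holds if $m_r=0$, since $M_r$ then stays zero. Using $\mathbb E M_r(\tau)\le m_r$, we obtain

$$\eta\Pr(\text{break})\ \le\ \mathbb E Z(\tau)\ \le\ 2\sum_r\mathbb E\big(m_r-\underline M_r(\tau)\big)\ \le\ \frac\eta2+\frac{64}{\eta^2}\sum_r\Delta_r .$$

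*All phases.* Let $N$ be the number of phases. Exactly $N-1$ of them break. Sum the last inequality over the phases and take expectations. The decreases of $\Phi$ telescope, so

$$\eta\,(\mathbb EN-1)\ \le\ \frac\eta2\,\mathbb EN+\frac{64}{\eta^2}\big(1+\ln(n+1)\big).$$

Thus $\mathbb EN\le K_0$. The same bound holds for the number of phases from the start of any phase onwards, conditioned on the past. Applying Markov's inequality $j$ times gives $\Pr(N>2jK_0)\le2^{-j}$. ∎

**Proof of Lemma 4.** The claim is trivial for at most three vertices. Otherwise choose an $o$–$v$ path $\Pi_v$ inside each $C_v$, and add edges to make $G$ a triangulation of the sphere. It suffices to find three of these paths that split $X$ in the triangulation.

Suppose there are none. Then for each face $abc$, deleting $\Pi_a\cup\Pi_b\cup\Pi_c$ leaves a unique component $Z_{abc}$ with more than half of $X$. Likewise, for each edge $ab$, deleting $\Pi_a\cup\Pi_b$ leaves such a component $Z_{ab}$. We have $Z_{abc}\subseteq Z_{ab}$.

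Add sets of edges and sets of faces modulo 2. The edge set $\Pi_a+ab+\Pi_b$ has even degree at every vertex. So it is the boundary of exactly two sets of faces, which are complementary. None of its edges touches $Z_{ab}$, and $Z_{ab}$ is connected. Hence all faces incident with $Z_{ab}$ lie in one of the two sets. Let $A_{ab}$ be the other one.

For a face $f=abc$, the set $A_{ab}+A_{bc}+A_{ca}$ has boundary $ab+bc+ca$. It therefore equals $\{f\}$ or the complement of $\{f\}$. A face incident with $Z_{abc}$ differs from $f$ and belongs to none of the three summands. So

$$A_{ab}+A_{bc}+A_{ca}=\{f\}.$$

Sum this identity over all faces. The left side vanishes, because every edge lies on two faces. The right side is the set of all faces, which is a contradiction. ∎

**Proof of Lemma 5.** Put $\gamma'=\gamma/\log_2n$. Let $\ell$ be the least integer with $(1+\gamma')^\ell>2n$, and let $\Lambda=6\ell$. Give each state the fixed weight $\iota(s)+1/n$. The total weight is at most 2. Links always refer to the current chain, and are computed by solving linear systems. We apply two rules as long as possible, giving priority to the first.

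*Rule 1.* Delete a transition between distinct unlinked states. This loses less than $\gamma/n^3$ in probability and happens at most $n^2$ times. When the rule does not apply, the graph of links has the same components as the underlying graph.

*Rule 2.* Suppose two states of one component have link distance greater than $\Lambda$. The balls of radius $3\ell$ around them are disjoint. So one of these balls, with centre $o$, contains at most half of the states of the component. Let $\omega_j$ be the weight of the ball of radius $j$ around $o$. Since $1/n\le\omega_j\le2$, some $i<\ell$ satisfies $\omega_{3i+3}\le(1+\gamma')\omega_{3i}$. Delete the states at distance exactly $3i+2$ from $o$. There is at least one such state, so the rule is applied at most $n$ times.

A successful run through a deleted state either visits two distinct unlinked states, or starts at a distance between $3i+1$ and $3i+3$ from $o$. The loss is therefore at most $\gamma/n+\gamma'\omega_{3i}$.

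Charge the second term to the states in the ball of radius $3i$, in proportion to their weights. Every edge is a link, so the new component of each such state lies within the ball of radius $3i+1$. Its size has thus been at least halved, and no state is charged more than $\log_2n$ times.

The total loss is at most $\gamma/n+\gamma+2\gamma'\log_2n\le4\gamma$. When neither rule applies, the second property holds. ∎

**Proof of Lemma 6.** The second normalisation only increases the probabilities of successful runs. It deletes only states without links, and these are isolated. Each linked pair therefore lies on a sampled trace except with probability $(1-\gamma/n^3)^T\le1/(4n^2)$.

Apply Lemma 3 with $j=\lceil\log_2(4T)\rceil$ and take a union bound. With probability at least $1/2$, every linked pair lies on a sampled trace, and every sampled trace is a union of at most $2jK_0$ flat intervals.

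Assume this, and consider $X$. If no component contains more than half of $X$, the empty set splits $X$. Otherwise that component has at least two states. Fix a state $o$ in it. By Lemma 5, each state $v$ of the component lies together with $o$ in a connected union $C_v$ of at most $\Lambda$ sampled traces. Apply Lemma 4 to this component and its part of $X$. The resulting set splits $X$, and it is a union of at most $3\Lambda\cdot2jK_0=K$ flat intervals. ∎

**Proof of Theorem 7.** The flat intervals play the role that portals play in other planar approximation schemes [2].

*The value of the output.* Let a successful top-level call return a charge $q$ and a marked set $R$. By induction, $q$ satisfies the equations of all calls that contribute to this result. Since $a_J(r)\le H(b,r)$ for $b\in J$, each of these calls has

$$d_{J(b),i}\ \le\ \sum_{r\in X_i}H(b,r)q(r).$$

By (1) and induction from the top, each of them also has $E(s)\le\sum_{r\notin X}H(s,r)q(r)$. So $Hq\ge1-5\eta D$ on $R$.

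The initial equation gives $\iota\cdot Hq\le1-\mu'+n/Q\le1-\mu'+\eta$. By Lemma 1,

$$\Pr(\lozenge R)\ \le\ 1-\mu'+\eta+5\eta D\ \le\ 1-\mu'+\gamma .$$

So $U$ has value at least $\mu'-\gamma$ in the final chain. This also holds if all calls fail, because $\mu'\le1$. In the original chain the value of $U$ is at least $pp'(\mu'-\gamma)\ge\mu-5\gamma p=\mu-\delta p$.

*The size of the output.* Restrict a minimal witness for $\mu$ to the final chain, and call the result $U^\circ$. By Lemma 5 its value there is at least $\mu'$. Let $R^\circ$ be its complement, and let $q^\circ$ be the charge of $R^\circ$ from Lemma 1. Then $Hq^\circ\le1$ everywhere, $Hq^\circ=1$ on $R^\circ$, and $\iota\cdot Hq^\circ\le1-\mu'$. This charge does not depend on the samples. Assume that the event of Lemma 6 holds for it.

Let $\bar q$ be $q^\circ$ rounded down to multiples of $1/Q$. For flat $J$, $b\in J$ and any set $Y$ of states,

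$$\sum_{r\in Y}a_J(r)\bar q(r)\ \ge\ \sum_{r\in Y}H(b,r)q^\circ(r)-4\eta.\tag{2}$$

Here $2\eta$ comes from flatness and $2n/Q\le2\eta$ from the two roundings.

Consider the choices that always use flat lists, and take all right-hand sides from $\bar q$. They are available to the algorithm, since $\sum_ra_0(r)\bar q(r)\le1-\mu'$. All calls on this branch succeed. Equality holds in (1) between $X_1$ and $X_2$. So (2) shows that a call at depth $j$ satisfies

$$E(s)\ \ge\ \sum_{r\notin X}H(s,r)q^\circ(r)-4\eta j .$$

The depth is at most $D$. At a leaf $s\in R^\circ$ we get $E(s)+\bar q(s)\ge1-4\eta D-\eta\ge1-5\eta D$, so $s$ is marked. Each call maximises the number of marked states. Hence $|R|\ge|R^\circ|$, and $|U|\le|U^\circ|\le\mathrm{opt}(\mu)$.

*The running time.* The pool and $\mathcal G$ have size $(n/\delta)^{O(1)}$, and a call has at most $1+KD$ equations. So each call tries $(n/\delta)^{O(KD)}$ combinations, and there are $(n/\delta)^{O(KD^2)}$ calls in total. We have $K=O(\delta^{-4}\log^7(n/\delta))$ and $D=O(\log n)$. All remaining work is rational linear algebra on numbers of polynomial length. ∎

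## B Proofs for Section 4

**Proof of Lemma 9.** Add a new initial state $s_0$, whose only action has distribution $\iota$, to all bags. It has no variable and is always kept. Make the decomposition rooted and binary. Assign each transition $(s,u)$ to one node whose bag contains both states. For a node $t$ containing $s$, let $m(s,\alpha,t)$ be the sum of $P(s,\alpha,u)$ over the transitions assigned to the subtree of $t$.

For $*=\min$, introduce an auxiliary state $(s,\alpha,t)$ for each such triple. If $m(s,\alpha,t)=0$, it moves to $\bot$. Otherwise it moves

- to $u$ with probability $P(s,\alpha,u)/m(s,\alpha,t)$, for each transition $(s,u)$ assigned to $t$;
- to $(s,\alpha,t')$ with probability $m(s,\alpha,t')/m(s,\alpha,t)$, for each child $t'$ of $t$ that contains $s$.

Each original state $s$ has a variable $x_s\in\{0,1\}$ of cost $x_s$. If $x_s=0$, it moves to $\bot$. A kept goal state moves to $g$. Any other kept state has one distribution for each action $\alpha$. This distribution moves to $(s,\alpha,t)$ with probability $m(s,\alpha,t)$, where $t$ is the highest node containing $s$, and to $\bot$ otherwise.

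The auxiliary states reproduce $P(s,\alpha,\cdot)$. So $\mathrm{val}(\chi)=\mathrm{val}^{\min}(U_\chi)$ for $U_\chi=\{s:x_s\ne0\}$. For each $s$ in the bag of $t$, add to that bag $x_s$ and the auxiliary states of $s$ at $t$ and at the children of $t$. This gives a decomposition of width $O(aw)$.

For $*=\max$, let $x_s$ range over $\{0\}\cup\mathrm{Act}(s)$, with cost 1 for every nonzero value. Use a single auxiliary state $(s,t)$ per node. Both $s$ and $(s,t)$ have scope $\{x_s\}$ and behave as above for the action $x_s$ alone. They move to $\bot$ if $x_s=0$. The width is $O(w)$. Valuations correspond to subsystems together with a memoryless deterministic scheduler, which gives the other two properties. ∎

**Proof of Lemma 10.** Fix $\chi$ and a memoryless deterministic scheduler, and let $v$ be the probability of reaching $g$ without the leak. The leak cannot increase it, so assume $v>0$.

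From each state that can reach $g$, this happens within $n$ steps with probability at least $2^{-nL}$. So $v\ge2^{-nL}$, and the expected number of steps taken from such non-absorbing states is at most $n2^{nL}$. The leak therefore removes at most $\beta n2^{nL}\le\varepsilon v/2$ from the successful runs. Minimising over schedulers gives the first claim.

The state values of a leaking member solve a nonsingular linear system whose coefficients have polynomial length. By Cramer's rule they have a common denominator of at most $2^M$, for a polynomial bound $M$ that does not depend on $\chi$. ∎

**Proof of Lemma 11.** *First statement.* Let $z$ be the vector of state values of the leaking member $\chi$. By Lemma 10, $z(s_0)\ge\mu_1$. Each distribution $P$ available in $s$ satisfies $\sum_uP(u)(z(u)-z(s))\ge0$.

In each bag, sort the values of $z$ and round every nonzero difference of consecutive values up to $\Gamma$. These differences lie in $[2^{-M},1]$, and $\min\Gamma\le2^{-M}$. So each of them is multiplied by a factor in $[1,\rho]$. The same then holds for the difference between any two states of the bag. All three validity conditions follow.

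*Second statement.* We first construct a function $z$ on all states that is $\rho^d$-similar to $y_t$ on the bag of each node $t$ of depth $d$. On the root bag, let $z$ be the profile of the root.

Suppose $z$ is defined on the bag of the parent of $t$. Let $C$ be the set of states that the two bags share. It contains $g$ and $\bot$. By induction and the first validity condition, $z$ and $y_t$ are $\rho^d$-similar on $C$. So linear interpolation through the points $(y_t(u),z(u))$, $u\in C$, defines a function $\psi$ on $[0,y_t(g)]$ whose slopes lie in $[\rho^{-d},\rho^d]$. Put $z=\psi\circ y_t$ on the rest of the bag. These states have not been assigned before, because the bags containing a state form a subtree. The slope bound gives the required similarity.

Put $\kappa=\rho^{2m}$. Since $d<m$, the second validity condition implies

$$\sum_uP(u)\big(z(s)-z(u)\big)^+\ \le\ \kappa\sum_uP(u)\big(z(u)-z(s)\big)^+\tag{3}$$

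for every non-absorbing state $s$ and every leaking distribution $P$ available in $s$.

Fix a memoryless deterministic scheduler of the leaking member, and let $v$ be its probability of reaching $g$. Multiply the probability of each transition $s\to u$ with $z(u)>z(s)$ by $\kappa$, and rescale each row to sum to 1. By (3), $z$ is a submartingale along runs of the new chain. This chain is absorbed almost surely. So its probability $v'$ of reaching $g$ satisfies

$$v'\ \ge\ z(s_0)/z(g)\ \ge\ \mu_1/\rho .$$

We compare $v$ and $v'$ by the forest formula [9, Chapter 6, §3]. A *forest* chooses one successor for each of the $n$ non-absorbing states without creating a cycle. Its weight is the product of the chosen transition probabilities. In a chain that is absorbed almost surely, the probability of reaching $g$ from $s_0$ equals the total weight of the forests that lead $s_0$ to $g$, divided by the total weight of all forests.

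Rescaling a row does not change this quotient. Before rescaling, each forest weight was multiplied by a factor in $[1,\kappa^n]$. Therefore

$$v\ \ge\ \kappa^{-n}v'\ \ge\ \rho^{-(2mn+1)}\mu_1\ \ge\ (1-\varepsilon/2)^2\mu\ \ge\ (1-\varepsilon)\mu .$$

This holds for every memoryless deterministic scheduler, and $\mathrm{val}(\chi)\ge\mathrm{val}_\beta(\chi)$. ∎

## C Proofs for Section 5

**Proof of Theorem 13.** Under ETH, 1-in-3-SAT with $\nu$ variables and $O(\nu)$ clauses needs time $2^{\Omega(\nu)}$ [12, 20]. Divide the variables into $k$ groups of nearly equal size, and do the same with the clauses.

Each assignment to a variable group gives a vector $v$. For $j\le k$, its entry $v_j$ is the base-4 number whose digits count the literals made true in the clauses of clause group $j$. Let $t_j$ be the corresponding number with all digits 1. Choose $N=2^{O(\nu/k)}$ at least as large as all these numbers and as the number of assignments to any group. Append the entries $v_{k+j}=N-v_j$ and $t_{k+j}=kN-t_j$. Repeat vectors so that each group has exactly $N$ of them.

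When one vector is chosen from each group, their sum $\Sigma$ involves no carries in the first $k$ entries. So the formula is satisfiable if and only if some choice has $\Sigma=t$. Because of the appended entries, each of $\Sigma\le t$ and $\Sigma\ge t$ implies $\Sigma=t$. Below, $1\le i\le k$, $1\le j\le2k$, and $v$ ranges over group $i$.

*Minimal probabilities.* The initial state is $c_1$. The states $h_{k+1,j}$ and $r_{i,v}$ are goal states.

- In $c_j$, one action moves to $h_{1,j}$ with probability $2^{t_j-kN}$. For $j<2k$, a second action moves to $c_{j+1}$.
- The state $h_{i,j}$ moves to $e_{i,v,j}$ with probability $2^{-v_j}/N$, for each $v$.
- In $e_{i,v,j}$, one action moves to $h_{i+1,j}$ and another moves to $r_{i,v}$.

A set of positive value contains all $c$-states and all $h$-states. For every pair $(i,j)$ it also contains both $e_{i,v,j}$ and $r_{i,v}$ for some $v$. So it has at least $4k^2+5k$ states.

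If it has exactly this many, it selects one vector from each group. Its value is then $\mu\cdot\min_j2^{t_j-\Sigma_j}$, where $\mu=(2^NN)^{-k}$. Thus the best value with at most $4k^2+5k$ states is $\mu$ if the formula is satisfiable, and at most $\mu/2$ otherwise.

*Maximal probabilities.* Put $B=8k$ and $\phi=B^{-2(k^2+k)N}/(4k)$.

- The initial state $s_0$ moves to the goal state with probability $B\phi$, and to $h_{1,j}$ with probability $B^{-2(kN-t_j)}/(4k)$ for each $j$. Otherwise it stays in $s_0$.
- In $h_{i,j}$ there is an action for each $v$. It moves to $h_{i+1,j}$ with probability $B^{-2(kN+v_j)}$, and for $i=k$ this mass is lost. Otherwise it moves to $r_{i,v}$.
- The state $r_{i,v}$ moves to $s_0$.

Fix a subsystem containing $s_0$ and the goal state, and a memoryless deterministic scheduler. The value is $B\phi/(B\phi+x)$, where $x$ is the mass lost per excursion from $s_0$.

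In the full MDP an excursion visits each $h_{i,j}$ with probability at least $\phi B^2$. From there it moves to the chosen $r$-state with probability at least $1/2$. If the subsystem omits one of these states, then $x\ge\phi B^2/2$, and the value is at most $1/5$.

Otherwise the subsystem has at least $2k^2+k+2$ states. If it has exactly this many, it selects one vector from each group, and $x=\phi\sum_jB^{2(t_j-\Sigma_j)}$. The value is $4/5$ if $\Sigma=t$. If $\Sigma\ne t$, then some $\Sigma_j<t_j$, and the value is at most $1/5$.

*Conclusion.* Both systems have length $(kN)^{O(1)}$. Both have tree width $O(k)$: take a path of bags, each holding two consecutive layers of $h$-states and all states without a layer index, and attach further bags for the $r$-states and $e$-states.

An algorithm with the guarantee for $\varepsilon=1/3$ decides satisfiability. We run it within its time bound and check the size and value of its output. A time bound $f(w)L^{o(w)}$ would thus give time $O(2^{c\nu})$ for every $c>0$, by choosing a sufficiently large constant $k$. This contradicts ETH. ∎

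**Proof of Theorem 14.** *Part 1.* Let $h(s)$ be the maximal probability of reaching Goal from $s$. Let $S_+$ be the set of states whose minimal probability is positive. Minimise $\sum_{s\in S_+}z(s)/h(s)$ subject to

$$0\le z\le h,\qquad z=0\text{ outside }S_+,\qquad\iota\cdot z\ge\mu,$$

$$z(s)\le\sum_uP(s,\alpha,u)z(u)\qquad\text{for all }s\notin\mathrm{Goal},\ \alpha\in\mathrm{Act}(s).\tag{4}$$

The value vector of a minimal witness for $\mu$, extended by zero, is feasible. So the optimum is at most $\mathrm{opt}^{\min}(\mu)$. Take an optimal $z$, and put

$$\theta=\frac{\mu-\lambda}{p-\lambda}\in(0,1],\qquad U=\{s\in S_+:z(s)\ge\theta h(s)\}.$$

Then $|U|\le\mathrm{opt}^{\min}(\mu)/\theta$.

Choose $\theta'<\theta$ so close to $\theta$ that $y=(z-\theta'h)^+/(1-\theta')$ vanishes outside $U$. The vector $h$ satisfies the reverse of (4). Hence $z-\theta'h$ satisfies (4), and so does $y$. Moreover $0\le y\le1$, and

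$$\iota\cdot y\ \ge\ \frac{\mu-\theta'p}{1-\theta'}\ \ge\ \lambda .$$

Under any scheduler, $y$ is a bounded submartingale along the run, where lost mass has value 0. A run almost surely does not stay in $S_+\setminus\mathrm{Goal}$ forever. Stopping when it reaches Goal, leaves $U$ or is lost gives $\mathrm{val}^{\min}(U)\ge\iota\cdot y\ge\lambda$.

*Part 2.* We use the following theorem of [11]. For all integers $b,r\ge2$ and every $\eta>0$, it is NP-hard to distinguish two kinds of $br$-uniform hypergraphs $(V,E)$:

- those with an $r$-colouring in which every colour occurs at least $b-1$ times in every hyperedge;
- those in which every set of at least $\eta|V|$ vertices contains a hyperedge.

Let $\theta=(\mu-\lambda)/(1-\lambda)$ and $0<c<1/\theta$. Choose integers $t<r$ with $\theta<t/r<1/c$. Choose $b$ so large that $\theta'=t(b-1)/(rb)>\theta$. Then $\lambda+(1-\lambda)\theta'>\mu$, so some rational $0\le\lambda'<\lambda$ satisfies $\lambda'+(1-\lambda')\theta'\ge\mu$. Finally, choose $\eta>0$ with $ct/r<1-\eta$.

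The MDP has an initial state and the goal states $V\cup\{g\}$. For each hyperedge, the initial state has an action that moves to $g$ with probability $\lambda'$, and otherwise to a uniformly random vertex of that hyperedge. The underlying graph is a star.

For a hypergraph of the first kind, take the $t$ smallest colour classes, the initial state and $g$. They form a witness for $\mu$ of size at most $t|V|/r+2$.

For a hypergraph of the second kind, a witness for $\lambda>\lambda'$ must meet every hyperedge. It therefore has more than $(1-\eta)|V|$ states.

By taking disjoint copies we may assume $c\,(t|V|/r+2)<(1-\eta)|V|$. An algorithm with factor $c$ then distinguishes the two kinds.

For two actions per state, replace the initial state by a path of $|E|$ states. Each of them either plays one hyperedge or moves on. Replace each vertex of $V$ by a deterministic path of $|E|+1$ states that ends in a goal state. The two size bounds become $(|E|+1)(t|V|/r+1)$ and $(|E|+1)(1-\eta)|V|$, and the same conclusion follows. ∎
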